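# Constant-Factor Approximation of Unbalanced Sparse Cuts in Subexponential Time using Principal Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Principal Partition approach of Patkar and Narayanan finds, inside any given block of a graph, a subset with the least ratio of cut to weight. We show how to choose the blocks so that this subset competes with every small set of the graph.

Fix any $\eta>0$; the constants below depend only on $\eta$. Suppose an unweighted graph on $n$ vertices has a set of volume at most $s$ and conductance $\phi$, and let $0<\varepsilon\le1$ satisfy $s^\varepsilon\ge8$. We find, deterministically in time $n^{O(s^\eta)}$, a set of volume at most $s^{1+\varepsilon}$ and conductance $O(\phi/\varepsilon)$. Random walk algorithms give $O(\sqrt{\phi/\varepsilon})$ at this volume in polynomial time.

In weighted graphs, we approximate the minimum ratioCut (sparsest cut) within $O(1/\varepsilon)$ in time $2^{O(n^\eta)}$ whenever one side of an optimal cut has at most an $n^{-\varepsilon}\le 1/8$ fraction of the weight. We also improve partitions into small blocks. The running times are not polynomial, and we obtain nothing new for balanced optimal cuts.

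## 1 Introduction

A circuit is usually partitioned by finding a rough division and then improving it. Patkar and Narayanan [20] showed that one kind of improvement can be carried out exactly. Given a block, the Principal Partition of the cut function finds the subset with the smallest ratio of cut to weight, using only network flows. The quality of the answer therefore depends on which block is supplied. This paper asks whether good blocks can be computed when no partition is given.

We work with an undirected graph $G(V,E,w,c)$ on $n$ vertices, with vertex weights $w\ge0$ and edge weights $c>0$. The set of edges with exactly one endpoint in $U$ is $\delta(U)$. Where the denominators are positive, put

$$\rho(U)=\frac{c(\delta(U))}{w(U)},\qquad \mathrm{ratioCut}(U)=\frac{c(\delta(U))}{w(U)\,w(V-U)}.$$

We call $\rho(U)$ the *ratio* of $U$. When $c=1$ and $w$ is the degree, $w(U)$ is the *volume* of $U$ and $\rho(U)$ is its *conductance*.

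**Remark 1** *All input numbers are rational. Running times omit a factor polynomial in the input length. The notation $O_\eta(\cdot)$ hides constants that depend only on $\eta$.*

For a block $V_1$, the method of [20] approximates the least ratioCut among subsets of $V_1$ within $w(V)/w(V-V_1)$. Lang and Rao [14] and Andersen and Lang [2] developed flow-based improvement further. These guarantees require a block that contains the target set or overlaps it well.

Without such a block, the best polynomial time factor for ratioCut is $O(\sqrt{\log n})$, due to Arora, Rao and Vazirani [5], following the $O(\log n)$ of Leighton and Rao [15]. A recent preprint [18] reports that every constant factor is NP-hard. More time has not helped much. Manurangsi and Trevisan [16] obtain a factor $O(t)$ in time $2^{n/2^{\Omega(t^2)}}$, which is still of order $\sqrt{\log n}$ when the time is $2^{n^\eta}$. Arora, Ge and Sinop [4] obtain a factor close to 1 if all small sets are much worse than the optimum. We treat the opposite situation, in which a small set is good.

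Suppose a set of volume at most $s$ has conductance $\phi$. The published guarantees are of two kinds.

- Linear and semidefinite programs return a set of volume $O(s)$ and lose an unbounded factor. It is $O(\sqrt{\log n\log(n/s)})$ for regular graphs of bounded degree in Bansal et al. [6], and logarithmic in the size of the optimal cut in Anand et al. [1].
- Spectral methods give bounds independent of $n$ that are fractional powers of $\phi$. This includes the subexponential algorithm of Arora, Barak and Steurer [3]. Kwok and Lau [13] and Oveis Gharan and Trevisan [19] find a set of volume $s^{1+\varepsilon}$ and conductance $O(\sqrt{\phi/\varepsilon})$ in polynomial time.

Our main result (Theorem 10) removes the square root from the last bound, at the price of time $n^{O_\eta(s^\eta)}$. The conductance becomes $O_\eta(\phi/\varepsilon)$, provided $s^\varepsilon\ge8$. Exhaustive search takes time $n^{O(s)}$, whereas here $\eta>0$ is arbitrary and is chosen independently of $\varepsilon$.

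Consequently, if one side of an optimal ratioCut has at most a $1/\Gamma$ fraction of the weight, with $\Gamma\ge8$, we approximate it within

$$O_\eta\!\left(1+\frac{\log n}{\log\Gamma}\right)\quad\text{in time }2^{O_\eta(n^\eta)}.$$

The factor is constant for every polynomial imbalance, and it is $o(\sqrt{\log n})$ as soon as $\Gamma=2^{\omega(\sqrt{\log n})}$. To our knowledge, no earlier algorithm achieves a constant factor for all polynomially unbalanced instances in time $2^{n^\eta}$ for arbitrarily small $\eta$. The dependence of our factor on $\eta$ is $2^{O(1/\eta)}$.

The algorithm solves a Sherali–Adams relaxation [21]. For each vertex $z$, it forms the block of vertices that are not too unlikely to lie in the solution together with $z$. It then applies Principal Partition to each block. The new ingredient is a selection lemma (Lemma 9), which is used only in the analysis.

The idea behind that lemma is as follows. Suppose the relaxation were a true distribution on small sets. A vertex $x$ could intersect a few independent samples containing $x$, and name the first vertex of the intersection in a random order. Neighbours would usually name the same vertex, and the named vertex would usually be one that often accompanies $x$. This combines min-wise selection [7] and correlated rounding [11] with amplification by independent copies, as in [10].

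A relaxation, however, lets us inspect a sample at only a few vertices. We replace the rule by a bounded number of rounds of random probes. Cubing probabilities between rounds makes the choice of probes stable.

### Partitioning into Small Blocks

The *cut cost* of a partition is the weight of the edges joining different blocks. Let $\mathrm{OPT}_k$ be the least cut cost of a partition whose blocks have at most $k$ vertices. Logarithmic approximations are known when blocks of $O(k)$ vertices are allowed [8,12]. For $k^\varepsilon\ge8$, we obtain cost $O_\eta(1/\varepsilon)\,\mathrm{OPT}_k$ with blocks of at most $k^{1+\varepsilon}$ vertices, in time $n^{O_\eta(k^\eta)}$ (Theorem 13).

## 2 Preliminaries and Notation

We write $\|\cdot\|$ for the $\ell_1$ norm of a vector or of a signed measure on a finite set. Applying the same map to two measures does not increase their $\ell_1$ distance. For $F:V\to\mathbf R_{\ge0}$ we use the identities

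$$\sum_{xy\in E}c(xy)\,|F(x)-F(y)|=\int_0^\infty c(\delta(\{F>t\}))\,dt,\qquad \sum_x w(x)F(x)=\int_0^\infty w(\{F>t\})\,dt. \tag{1}$$

**Definition 2** *An $\ell$-local measure $\mu$ is a family of nonnegative measures $\mu_A$ on the subsets of $A$, one for each $A\subseteq V$ with $|A|\le\ell$. Whenever $B\subseteq A$, the map $X\mapsto X\cap B$ must carry $\mu_A$ to $\mu_B$.*

One may think of $\mu_A$ as the law of $S\cap A$ for a random set $S$, although no such set need exist. The measure $\mu[\mathcal E]$ of an event $\mathcal E$ about $S$ is well defined if $\mathcal E$ involves at most $\ell$ vertices. All $\mu_A$ have the same total mass, denoted $|\mu|$. Put

$$m_\mu(z)=\mu[z\in S],\qquad \mathrm{dist}(\mu,\mu')=\max_{|A|\le\ell}\|\mu_A-\mu'_A\|.$$

In particular, $|m_\mu(z)-m_{\mu'}(z)|\le\mathrm{dist}(\mu,\mu')$. We say that $\mu$ is *rooted at $x$* if $\mu[x\notin S]=0$.

For an integer $q\ge1$, define $\mu^{(q)}$ by letting $\mu^{(q)}_A$ be the image of the product measure $\mu_A^{\otimes q}$ under $(X_1,\dots,X_q)\mapsto X_1\cap\dots\cap X_q$.

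**Proposition 3** *The family $\mu^{(q)}$ is an $\ell$-local measure with mass $|\mu|^q$ and marginals $m_\mu(z)^q$. It is rooted at $x$ if $\mu$ is. If $|\mu|,|\mu'|\le1$, then*

$$\mathrm{dist}(\mu^{(q)},\mu'^{(q)})\le q\,\mathrm{dist}(\mu,\mu').$$

**(Proof of Proposition 3:)** Intersection commutes with restriction to a subset, which gives consistency. The statements about mass, marginals and roots follow from the definition. For the last statement, replace the $q$ factors of the product one at a time. Each replacement changes the product by at most $\|\mu_A-\mu'_A\|$. $\square$

## 3 A Formulation Involving Local Measures

To cover all the applications at once, we give each vertex a positive *size* $\sigma(x)$, which may differ from its weight.

**Problem 4** *Given $V_1\subseteq V$, an integer $k\ge1$ and a number $s>0$, find*

$$\phi=\min\{\rho(U):\ U\subseteq V_1,\ w(U)>0,\ |U|\le k,\ \sigma(U)\le s\}.$$

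We assume that some such $U$ exists. The choice $V_1=V$ is allowed.

Fix an integer $J\ge1$ and a number $\Lambda\ge2$. Set

$$a=\lceil(2k)^{1/J}\rceil,\qquad \theta=\frac1{3a},\qquad r=\theta^{-2},\qquad q=\left\lceil\frac{\log(6k)}{\log\Lambda}\right\rceil. \tag{2}$$

Since $2\le a\le2k$, we have $\theta\le1/6$ and $\theta^{1/q}\ge1/\Lambda$. Also $r=O(k^{2/J})$.

For a $(Jr+3)$-local measure $Y$, write

$$p(x)=Y[x\in S],\qquad p(x,z)=Y[x,z\in S],\qquad d(x,y)=Y[\text{exactly one of }x,y\text{ is in }S].$$

Note that $|p(x)-p(y)|\le d(x,y)$. Our linear program minimizes $\sum_{xy\in E}c(xy)\,d(x,y)$ over such $Y$, of arbitrary mass, subject to

$$\sum_xw(x)p(x)=1,\qquad p(x)=0\quad(x\notin V_1), \tag{3}$$

$$\sum_zp(x,z)\le k\,p(x),\qquad \sum_z\sigma(z)p(x,z)\le s\,p(x)\qquad(x\in V). \tag{4}$$

The program has $n^{O(Jr)}$ variables and constraints. A set $U$ as in Problem 4 gives a feasible solution of value $\rho(U)$, by placing mass $1/w(U)$ on $U$. Hence the optimal value $\lambda$ satisfies $\lambda\le\phi$.

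From now on $Y$ is an optimal solution. We first restrict attention to vertices whose marginals are comparable. For $W\subseteq V$ define

$$d_W(x,y)=Y[\text{exactly one of }x,y\text{ is in }S\cap W].$$

This equals $d(x,y)$ if both vertices are in $W$, equals $p(x)$ if only $x$ is, and equals 0 if neither is.

**Lemma 5** *There is $t>0$ such that $W=\{x:t\le p(x)<2t\}$ satisfies*

$$\sum_{x\in W}w(x)p(x)>0,\qquad \sum_{xy\in E}c(xy)\,d_W(x,y)\le5\lambda\sum_{x\in W}w(x)p(x).$$

**(Proof of Lemma 5:)** We integrate over $t$ with the measure $dt/t$. A vertex with $p(x)>0$ lies in $W$ on a set of measure $\ln2$. By (3), the integral of $\sum_{x\in W}w(x)p(x)$ is therefore $\ln2$.

Take an edge $xy$ with $p(x)\ge p(y)$ and $p(x)>0$, and put $u=p(y)/p(x)$. Both endpoints lie in $W$ on a set of measure at most $\ln2$. Exactly one of them does on a set of measure at most

$$2\min\{\ln2,\ln(1/u)\}\le4(1-u)\ln2.$$

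This inequality is immediate for $u\le1/2$, and it follows from the convexity of $\ln(1/u)$ for $1/2\le u\le1$. When exactly one endpoint is in $W$, we have $d_W(x,y)\le p(x)$. Thus

$$\int_0^\infty d_W(x,y)\,\frac{dt}t\le\bigl(d(x,y)+4(p(x)-p(y))\bigr)\ln2\le5\,d(x,y)\ln2.$$

Edges with $p(x)=p(y)=0$ contribute nothing. So the integral of $\sum c(xy)\,d_W(x,y)$ is at most $5\lambda\ln2$, and the lemma follows by averaging. $\square$

Fix this $W$. For $x\in W$, let $\nu_x$ be the $(Jr+1)$-local measure that describes $S\cap W$ conditioned on $x\in S$:

$$(\nu_x)_A(X)=\frac{Y[S\cap W\cap A=X,\ x\in S]}{p(x)}.$$

**Lemma 6** *The measure $\nu_x$ has mass 1, is rooted at $x$, and satisfies $\sum_zm_{\nu_x}(z)\le k$. For $x,y\in W$ with $p(x)\ge p(y)$,*

$$\mathrm{dist}(\nu_x,\nu_y)\le\frac{2\,d(x,y)}{p(x)}.$$

**(Proof of Lemma 6:)** The first assertions follow from the definition and (4). For the last one, fix $A$ with $|A|\le Jr+1$. The measures $p(x)(\nu_x)_A$ and $p(y)(\nu_y)_A$ both come from the genuine measure $Y_{A\cup\{x,y\}}$. They differ only through outcomes that separate $x$ from $y$, so their distance is at most $d(x,y)$. Consequently

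$$p(x)\,\|(\nu_x)_A-(\nu_y)_A\|\le d(x,y)+(p(x)-p(y))\le2\,d(x,y).\qquad\square$$

## 4 An Algorithm to Find a Small Set of Low Ratio

### 4.1 A Relevant Property of Principal Partition

The Principal Partition of a block $R$ consists of the sets that minimize $c(\delta(X))-\beta\,w(X)$ over $X\subseteq R$, as the real parameter $\beta$ varies [17]. We need one known fact about it.

**Proposition 7** ([20]; see also [9,14]) *Given $R\subseteq V$ with $w(R)>0$, a subset of $R$ of least ratio among those of positive weight can be found in polynomial time.*

For positive weights, this subset is the first nonempty member of the Principal Sequence of $R$. The parametric minimum cut computation that finds it also permits zero weights.

### 4.2 The Algorithm

(1) Solve the linear program of Section 3.

(2) For each $z$ with $p(z)>0$, form the block
$$R_z=\left\{x:\ p(x,z)\ge\frac{p(z)}{2\Lambda}\right\}.$$

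(3) In each block of positive weight, find a subset of least ratio by Proposition 7. **Output** the best of these subsets.

By (3), every $R_z$ is contained in $V_1$. By (4) applied at $z$,

$$\sigma(R_z)\le2\Lambda s. \tag{5}$$

It remains to show that some block contains a set of low ratio.

### 4.3 Selecting a Representative Vertex

We shall assign to each $\nu_x$ a nonnegative vector of representatives. It must be supported on vertices that often accompany $x$, and it must vary slowly with $\nu_x$. The construction repeats one operation $J$ times.

**Probing.** Let $\xi$ be a $(j+r)$-local measure, with $j\ge1$. Let $b:V\to\mathbf R_{\ge0}$ satisfy $b(V)\le1$. Draw $r$ independent *probes*. Each probe equals $z$ with probability $b(z)$, and is blank with the remaining probability. A probe *hits* if it is a vertex of $S$.

Fix $A$ with $|A|\le j$. For each sequence of probes, $\xi$ gives a genuine measure on the subsets of $A$ together with the probed vertices. Define the *outcome* to be the first vertex that hits, if there is one, and to be the set $S\cap A$ otherwise. Averaging over the probes gives a measure on outcomes, of total mass $|\xi|$.

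The part of this measure on vertices is a vector $\pi\in\mathbf R_{\ge0}^V$, which does not depend on $A$. The part on sets, as $A$ varies, is a $j$-local measure $\tilde\xi$. We have

$$|\tilde\xi|+\|\pi\|=|\xi|,\qquad \tilde\xi_A\le\xi_A. \tag{6}$$

**One round.** Let $M>0$. Let $\mu$ be a $(j+r)$-local measure with $|\mu|\le1$ and $\sum_zm_\mu(z)\le M$. Put

$$g(u)=\min\{\theta,\max\{0,u-\theta\}\},\qquad b(z)=\frac{g(m_\mu(z))}{2M}.$$

Then $b(V)\le1/2$. A *round with parameter $M$* probes $\xi=\mu^{(3)}$ using $b$. Denote the resulting vector by $\pi$ and the resulting $j$-local measure by $\tilde\mu$.

The function $g$ is constant above $2\theta$, so only small marginals affect the probe distribution. The cube makes the corresponding vertices unlikely to hit.

**Lemma 8** *A round has the following properties.*

*(a) $m_{\tilde\mu}\le m_\mu$, and $\pi(z)>0$ only if $m_\mu(z)>\theta$. If $\mu$ is rooted at $x$, so is $\tilde\mu$.*

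*(b) $\sum_zm_{\tilde\mu}(z)\le3\theta M$.*

*(c) Suppose a round with the same parameter takes $\mu'$ to $\pi'$ and $\tilde\mu'$, and let $D=\mathrm{dist}(\mu,\mu')$. Then $\|\pi-\pi'\|\le11D$ and $\mathrm{dist}(\tilde\mu,\tilde\mu')\le11D$.*

**(Proof of Lemma 8:)** Write $m=m_\mu$. Part (a) follows from (6), Proposition 3 and the definition of $g$. For the other parts we use the bound

$$\sum_{z:\,m(z)<2\theta}m(z)^3\le4\theta^2M. \tag{7}$$

*Part (b).* Since $m_{\tilde\mu}\le m^3$, the vertices with $m(z)<2\theta$ contribute at most $4\theta^2M$.

For the remaining vertices, draw one additional independent probe. The sum $\sum_zb(z)\,m_{\tilde\mu}(z)$ is the measure of the event that the additional probe hits and the original $r$ probes do not. This event involves at most $r+1\le j+r$ vertices at a time, so it is well defined.

The $r+1$ events "the $i$-th probe is the only one that hits" are disjoint. By symmetry they have equal measure. Therefore

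$$\sum_zb(z)\,m_{\tilde\mu}(z)\le\frac1{r+1}\le\theta^2.$$

Every vertex with $m(z)\ge2\theta$ has $b(z)=\theta/(2M)$, so these vertices contribute at most $2\theta M$. The total is at most $(2\theta+4\theta^2)M\le3\theta M$, since $\theta\le1/6$.

*Part (c).* Let $b'$ be the probe distribution for $\mu'$, and let $b^+=\max\{b,b'\}$. Then $b^+(V)\le1$. Fix $A$ with $|A|\le j$. We compare the measures on outcomes along the sequence

$$(\mu^{(3)},b),\qquad(\mu^{(3)},b^+),\qquad(\mu'^{(3)},b^+),\qquad(\mu'^{(3)},b').$$

Consider the first step. If $b^+(z)>b(z)$, then $g(m(z))<\theta$, and so $m(z)<2\theta$. Since $g$ is 1-Lipschitz, we also have $b^+(z)-b(z)\le D/(2M)$.

Couple the two probe sequences by turning some blank probes into vertices. Each position is turned into $z$ with probability $b^+(z)-b(z)$. The two sequences together use at most $r$ vertices. Their outcomes differ only if one of the added probes hits. By (7), this event has measure at most

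$$r\sum_z\bigl(b^+(z)-b(z)\bigr)\,m(z)^3\le r\cdot\frac D{2M}\cdot4\theta^2M=2D.$$

Hence the first step changes the measure on outcomes by at most $4D$ in $\ell_1$. The same argument, with $\mu$ and $\mu'$ exchanged, applies to the third step.

In the second step the probe distribution is unchanged. For each fixed probe sequence, the outcome is a function of the trace of $S$ on at most $j+r$ vertices. By Proposition 3 the change is at most $3D$.

The total change is at most $11D$. This bounds both $\|\pi-\pi'\|$ and $\|\tilde\mu_A-\tilde\mu'_A\|$. $\square$

Repeating the round gives the selection lemma.

**Lemma 9** *Let $\mathcal N$ be the set of $(Jr+1)$-local measures $\nu$ with $|\nu|=1$ and $\sum_zm_\nu(z)\le k$. Put $L=2\cdot11^Jq$. There is a map $\Phi:\mathcal N\to\mathbf R_{\ge0}^V$ such that:*

*(a) $\Phi(\nu)(z)>0$ only if $m_\nu(z)>1/\Lambda$;*

*(b) $\|\Phi(\nu)\|\le L$, and $\|\Phi(\nu)\|\ge1/2$ if $\nu$ is rooted at some vertex;*

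*(c) $\|\Phi(\nu)-\Phi(\nu')\|\le L\,\mathrm{dist}(\nu,\nu')$.*

**(Proof of Lemma 9:)** Let $\mu_0=\nu^{(q)}$ and $M_i=k/a^i$. The marginals of $\mu_0$ sum to at most $M_0$.

For $i=1,\dots,J$, apply a round with parameter $M_{i-1}$ to $\mu_{i-1}$, obtaining $\pi_i$ and $\mu_i$. Since $3\theta=1/a$, Lemma 8(b) shows that the marginals of $\mu_i$ sum to at most $M_i$. Also $|\mu_i|\le1$, and $\mu_i$ is $((J-i)r+1)$-local. Thus all $J$ rounds are defined. Set

$$\Phi(\nu)=\sum_{i=1}^J3^{J-i}\pi_i.$$

*Part (a).* If $\pi_i(z)>0$, then Lemma 8(a) gives

$$m_\nu(z)^q=m_{\mu_0}(z)\ge m_{\mu_{i-1}}(z)>\theta.$$

Hence $m_\nu(z)>\theta^{1/q}\ge1/\Lambda$.

*Part (b).* The upper bound holds because $\|\pi_i\|\le1$. For the lower bound, (6) gives $|\mu_i|=|\mu_{i-1}|^3-\|\pi_i\|$. Using $1-u^3\le3(1-u)$ for $0\le u\le1$, we get

$$1-|\mu_i|\le3\,(1-|\mu_{i-1}|)+\|\pi_i\|.$$

Since $|\mu_0|=1$, it follows that $1-|\mu_J|\le\|\Phi(\nu)\|$. If $\nu$ is rooted at $x$, then so is $\mu_J$, and

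$$|\mu_J|=m_{\mu_J}(x)\le M_J=k/a^J\le1/2.$$

*Part (c).* Let $D=\mathrm{dist}(\nu,\nu')$. By Proposition 3 and Lemma 8(c), induction shows that $\mathrm{dist}(\mu_i,\mu'_i)$ and $\|\pi_i-\pi'_i\|$ are both at most $11^iqD$. Finally,

$$\sum_{i=1}^J3^{J-i}11^i\le\frac{11}8\cdot11^J.\qquad\square$$

### 4.4 Justification of Algorithm

**Theorem 10** *For every feasible instance of Problem 4, every integer $J\ge1$ and every $\Lambda\ge2$, the algorithm runs in time $n^{O(Jk^{2/J})}$. It returns $T\subseteq V_1$ with $w(T)>0$,*

$$\sigma(T)\le2\Lambda s,\qquad\text{and}\qquad\rho(T)\le\alpha\,\phi,\quad\text{where }\ \alpha=60\cdot11^J\left\lceil\frac{\log(6k)}{\log\Lambda}\right\rceil.$$

**(Proof of Theorem 10:)** The running time is dominated by the linear program, and the size bound is (5). We prove the bound on the ratio.

Take $W$ from Lemma 5. By Lemma 6, $\nu_x\in\mathcal N$ for each $x\in W$. For every vertex $z$ define

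$$F_z(x)=\begin{cases}p(x)\,\Phi(\nu_x)(z),&x\in W,\\0,&x\notin W.\end{cases}$$

*Supports.* Suppose $F_z(x)>0$. Lemma 9(a) gives $z\in W$ and $p(x,z)>p(x)/\Lambda$. Since $x$ and $z$ both lie in $W$, we have $p(x)>p(z)/2$. Hence $x\in R_z$.

*Weights.* Each $\nu_x$ is rooted, so Lemma 9(b) gives

$$\sum_z\sum_xw(x)F_z(x)\ge\frac12\sum_{x\in W}w(x)p(x)>0. \tag{8}$$

*Edges.* We claim that every edge $xy$ satisfies

$$\sum_z|F_z(x)-F_z(y)|\le3L\,d_W(x,y). \tag{9}$$

If neither endpoint is in $W$, both sides vanish. If only $x$ is in $W$, the left side is at most $L\,p(x)=L\,d_W(x,y)$. If both are in $W$, assume $p(x)\ge p(y)$. By Lemmas 6 and 9, the left side is at most

$$p(y)\,\|\Phi(\nu_x)-\Phi(\nu_y)\|+(p(x)-p(y))\,\|\Phi(\nu_x)\|\le2L\,d(x,y)+L\,d(x,y).$$

This proves (9).

Combining (9), Lemma 5 and (8), we obtain

$$\sum_z\sum_{xy\in E}c(xy)\,|F_z(x)-F_z(y)|\le30L\lambda\sum_z\sum_xw(x)F_z(x).$$

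By (1) and averaging, there are $z$ and $t>0$ such that the set $\{F_z>t\}$ has positive weight and ratio at most $30L\lambda$. This set lies in $R_z$, so step (3) finds a set that is at least as good. Finally, $30L\lambda\le60\cdot11^Jq\,\phi=\alpha\phi$. $\square$

## 5 Performance Guarantees for Conductance and RatioCut

### 5.1 Small Sets of Low Conductance

**Corollary 11** *Fix $0<\eta\le1$. Let $G$ be unweighted, without isolated vertices. Let $s$ be an integer and let $0<\varepsilon\le1$ satisfy $s^\varepsilon\ge8$. If some nonempty set has volume at most $s$ and conductance $\phi$, then in time $n^{O_\eta(s^\eta)}$ one can find a set of volume at most $s^{1+\varepsilon}$ and conductance $2^{O(1/\eta)}\phi/\varepsilon$.*

**(Proof of Corollary 11:)** Apply Theorem 10 with $V_1=V$, with $w$ and $\sigma$ equal to the degree, and with

$$k=s,\qquad J=\lceil2/\eta\rceil,\qquad\Lambda=\lfloor s^\varepsilon/2\rfloor.$$

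Then $2\Lambda s\le s^{1+\varepsilon}$. Since $s^\varepsilon\ge8$, we have $\Lambda\ge s^\varepsilon/4\ge s^{\varepsilon/3}$ and $6s\le s^2$. Hence $q\le\lceil6/\varepsilon\rceil$. $\square$

### 5.2 The Case of an Unbalanced Optimal Cut

We state the guarantee for the Constrained Weighted Sparsest Cut Problem of [20], in which the cut side must lie in a given set $V_1$. The choice $V_1=V$ gives the unconstrained problem.

**Theorem 12** *Let $w>0$, let $V_1\subseteq V$, and let $J\ge1$ be an integer. There is an algorithm running in time $n^{O(Jn^{2/J})}$ with the following property. Suppose a nonempty $U\subseteq V_1$ has $w(U)\le w(V)/\Gamma$, where $\Gamma\ge8$. Then the algorithm, which is not given $\Gamma$, returns a nonempty $T\subseteq V_1$ with $w(T)\le w(V)/2$ and*

$$\mathrm{ratioCut}(T)\le O\!\left(11^J\left(1+\frac{\log n}{\log\Gamma}\right)\right)\mathrm{ratioCut}(U).$$

**(Proof of Theorem 12:)** For each $\Gamma'=2^i$ with $3\le i\le3+\lceil\log_2n\rceil$, run the algorithm of Section 4 with

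$$\sigma=w,\qquad k=n,\qquad s=w(V)/\Gamma',\qquad\Lambda=\Gamma'/4.$$

Ignore runs that produce no set, and return the output of least ratioCut. By (5), every output has weight at most $w(V)/2$.

Consider the largest tried value $\Gamma'\le\Gamma$. The set $U$ is feasible for this run. If $\Gamma'$ is the last value tried, then $\Lambda\ge2n$. Otherwise $\Lambda\ge\max\{2,\Gamma/8\}\ge\Gamma^{1/4}$. In both cases $q=O(1+\log n/\log\Gamma)$. By Theorem 10, the output $T$ of this run satisfies

$$\mathrm{ratioCut}(T)\le\frac{2\rho(T)}{w(V)}\le\frac{2\alpha\,\rho(U)}{w(V)}\le2\alpha\cdot\mathrm{ratioCut}(U).\qquad\square$$

Taking $J=\lceil4/\eta\rceil$ gives time $2^{O_\eta(n^\eta)}$, and a factor $O_\eta(1/\varepsilon)$ when $\Gamma=n^\varepsilon$ with $0<\varepsilon\le 1$. Taking $J$ to be a small multiple of $\log\log n$ gives time $2^{n^{o(1)}}$, and a factor $O((\log n)^\gamma/\varepsilon)$ for any prescribed $\gamma>0$.

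The set $U$ need not be optimal. It suffices that some polynomially unbalanced cut is within a constant factor of the optimum.

## 6 Application to Improving a Partition into Small Blocks

We now use Theorem 10 to choose a set of vertices that should become a new block. Local replacement of this kind appears in the work of Svitkina and Tardos [22].

**Theorem 13** *Fix $0<\eta\le1$. Let $k$ be an integer and let $0<\varepsilon\le1$ satisfy $k^\varepsilon\ge8$. Any partition of $V$ into blocks of at most $k^{1+\varepsilon}$ vertices can be transformed, in time $n^{O_\eta(k^\eta)}$, into a partition that obeys the same size bound, has no greater cut cost, and has cut cost at most $O_\eta(1/\varepsilon)\,\mathrm{OPT}_k$.*

One may start from the partition into singletons.

**(Proof of Theorem 13:)** Scale the edge weights to be integers. Let $C$ be the current cut cost, and stop if $C=0$.

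Let $y(x)$ be the weight of the cut edges incident on $x$, so that $y(V)=2C$. Put $w(x)=y(x)$ if $y(x)\ge C/n$, and $w(x)=0$ otherwise. Then $w(V)\ge C$.

The boundaries of the blocks of an optimal partition have total weight $2\,\mathrm{OPT}_k$. Hence one of these blocks has positive weight and ratio at most $2\,\mathrm{OPT}_k/C$.

Apply Theorem 10 with $V_1=V$, $\sigma=1$, $s=k$, $J=\lceil2/\eta\rceil$ and $\Lambda=\lfloor k^\varepsilon/2\rfloor$. As in Corollary 11, $\alpha=O_\eta(1/\varepsilon)$. We obtain a set $T$ with

$$|T|\le k^{1+\varepsilon},\qquad w(T)>0,\qquad\rho(T)\le2\alpha\,\mathrm{OPT}_k/C.$$

If $\rho(T)>1/4$, then $C<8\alpha\,\mathrm{OPT}_k$, and we stop.

Otherwise, remove the vertices of $T$ from their blocks and make $T$ a new block. The size bound is preserved. The old cut edges that touch $T$ weigh at least $y(T)/2$, and in the new cut they are replaced by $\delta(T)$. Since $w(T)>0$ implies $w(T)\ge C/n$, the new cost is at most

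$$C-\frac{y(T)}2+c(\delta(T))\le C-\frac{w(T)}4\le\left(1-\frac1{4n}\right)C.$$

The process therefore stops after $O(n\log(2+c(E)))$ iterations. $\square$

## 7 Conclusion

Principal Partition solves the ratio problem exactly inside a block. We have shown that, for any fixed $\eta>0$, a relaxation with $O_\eta(k^\eta)$ levels supplies at most $n$ blocks that suffice to compete, within a constant factor, with every set of at most $k$ vertices. The blocks are larger than the target by a factor $k^\varepsilon$, for an arbitrarily small fixed $\varepsilon>0$.

Two questions remain open here. The first is whether the same guarantee, for every $\varepsilon>0$, is possible in polynomial time. The second is whether the enlargement can be reduced to a constant factor within our time bound. The latter would extend the result to balanced cuts.
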